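\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\pth}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{flushleft}
{\Large\textbf{A Uniqueness Theorem for Graph Clustering: four axioms force the Constant Potts Model}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Willson and Warnow proposed axioms for clustering simple unweighted graphs. Among the methods they examined, only optimization under the Constant Potts Model (CPM) satisfies all of them. We prove a converse. We take three of their axioms (Standard Consistency, Fixed Point and Connectivity), stated so as to allow ties, and we add a counterpart of Kleinberg's Scale Invariance: replacing every node by the same number of identical copies does not change the clustering. We prove that any label-independent method satisfying these four axioms either returns only cliques, or returns only CPM-optimal clusterings, on every graph and for a single resolution $\gamma\in(0,1)$. The method is not assumed to optimize anything. Both the objective function and its resolution parameter are derived from the axioms, and none of the four axioms can be omitted.

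\section*{Author summary}
Axioms for community detection are usually checked one method at a time, which leaves open whether a better method is waiting to be found. For four axioms on unweighted networks, we settle this for all methods at once. A method that satisfies them, and that ever tolerates a missing edge inside a community, must solve the Constant Potts Model exactly. Its designer chooses only the resolution and the way exact ties are broken.

\section*{Introduction}
Kleinberg \cite{kleinberg} proved that no distance-based clustering method satisfies Richness, Consistency and Scale Invariance. Willson and Warnow \cite{ww} studied the corresponding question for simple unweighted graphs. They adapted Richness and Consistency, and added axioms on well-connectedness and on the resolution limit \cite{fb}. They showed that optimization under the Constant Potts Model \cite{traag} satisfies all seven of their axioms, while Modularity, two versions of iterative $k$-core clustering and two toy methods do not.

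This raises the question of whether CPM is one good method among many, or the method that the axioms describe. A form of the question goes back to the paper that introduced CPM. There Traag, Van Dooren and Nesterov \cite{traag} argued, within a family of Potts objective functions, that avoiding the resolution limit leaves little room for anything else. Browet, Hendrickx and Sarlette \cite{browet} later called for compatible axioms that are strong enough to isolate a useful class of methods.

We answer the question with a uniqueness theorem. The seven axioms of \cite{ww} do not suffice by themselves, as we show by an example. They contain no counterpart of Scale Invariance, since an unweighted graph has no distances to rescale. One can, however, rescale the number of nodes, by replacing each node with $t$ identical copies. Once invariance under this operation is required, every method that is not confined to cliques is CPM optimization, up to the breaking of ties (Theorem~\ref{thm:main}).

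The main difficulty is that the axioms speak only about the clusterings that a method returns. They give no score to the other clusterings, and no way of comparing an edge in one place with an edge in another. We obtain such comparisons from the method itself, by running it on larger graphs on which it must choose one of several prescribed alternatives.

\section*{Background}

\subsection*{Clustering methods}
Graphs are finite, simple and unweighted. A \emph{clustering} is a partition of the node set into \emph{clusters}. A \emph{method} $M$ assigns to each graph $G$ a nonempty set $M(G)$ of clusterings, called the \emph{outputs} of $G$. Methods are label-independent: every isomorphism from $G$ to $G'$ carries $M(G)$ to $M(G')$. A graph is \emph{returned whole} if the clustering with one cluster is an output.

We write $e_G(P)$ and $\cut_G(P)$ for the numbers of edges of $G$ inside and between the clusters of $P$. The graph $K_P$ is the disjoint union of cliques on the clusters of $P$. A \emph{$P$-improvement} of $G$ is obtained by adding edges inside clusters of $P$ and deleting edges between them. Two nodes are \emph{twins} if they have the same closed neighborhood. A node \emph{dominates} a set if the set lies in its closed neighborhood.

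\subsection*{The Constant Potts Model}
The method CPM($\gamma$) returns all clusterings $P$ that maximize
\[
 e_G(P)-\gamma\sum_{C\in P}\binom{|C|}{2}.
\]
For $\gamma=1/2$ this is correlation clustering \cite{bbc}. For $\gamma=1$ the optimal clusterings are exactly the partitions into cliques.

\subsection*{Ties}
The axioms of \cite{ww} are written for a method with one output, but they force a label-independent method to have ties. On a large star, a unique output with connected clusters would be the whole star or all singletons. The first violates Connectivity. In the second case Consistency lets us delete all edges but one without changing the output, whereas Richness and Consistency make the remaining edge a cluster. We therefore state the axioms for sets of outputs.

\section*{Our axioms}
Let $G^{(t)}$ be obtained from $G$ by replacing each node with a clique of $t$ copies, and each edge with all $t^2$ edges between the two cliques. A clustering $P$ of $G$ induces a clustering $P^{(t)}$ of $G^{(t)}$.

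\begin{itemize}
\item \textbf{Standard Consistency:} If $P\in M(G)$ and $G'$ is a $P$-improvement of $G$, then $P\in M(G')\subseteq M(G)$.
\item \textbf{Fixed Point:} Let $P\in M(G)$, let $\emptyset\ne D\subseteq P$, and let $H$ be the subgraph induced by the clusters in $D$. Then (i) $D\in M(H)$, and (ii) $(P\setminus D)\cup D'\in M(G)$ for every $D'\in M(H)$.
\item \textbf{Connectivity:} There is a non-decreasing function $f\ge0$ tending to infinity such that, in every output, every edge cut of a cluster with $n\geq2$ nodes has more than $f(n)$ edges.
\item \textbf{Replication Invariance:} $M(G^{(t)})=\{P^{(t)}:P\in M(G)\}$ for all $G$ and all $t\ge1$.
\end{itemize}

Where outputs are unique, the first three are the axioms of \cite{ww}. Our form of Standard Consistency says exactly that the single-output axiom holds under every fixed priority order for breaking ties. (To get $P\in M(G')$, rank $P$ first. To exclude $Q\in M(G')\setminus M(G)$, rank $Q$ first and $P$ second.) Part (i) of Fixed Point is the definition of ``resolution-limit-free'' in \cite{traag}, and part (ii) is the replacement property in Theorem~1 of that paper. Corollary~\ref{cor:weak} states what remains true without part (ii).

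Replication Invariance takes the place of Scale Invariance. It says that the answer does not depend on the unit in which nodes are counted. Conditions on duplicated data points are classical in cluster analysis \cite{fisher,wright}. This axiom differs from invariance under rescaling edge weights, which CPM does not have \cite{vlm,browet}.

\begin{table}[ht]
\centering\small
\caption{\textbf{Overview of the results.} The last four rows are the examples of Theorem~\ref{thm:indep}.}
\begin{tabular}{l|cccc}
\hline
Method & Consistency & Fixed Point & Connectivity & Replication\\
\hline
CPM($\gamma$), $0<\gamma<1$ & \checkmark&\checkmark&\checkmark&\checkmark\\
Partition into cliques with the most edges & \checkmark&\checkmark&\checkmark&\checkmark\\
\hline
CPM with restricted clusters & --&\checkmark&\checkmark&\checkmark\\
Size penalty depending on $|V|$ & \checkmark&--&\checkmark&\checkmark\\
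Connected components & \checkmark&\checkmark&--&\checkmark\\
Size penalty $\frac12 n\ln n$ & \checkmark&\checkmark&\checkmark&--\\
\hline
\end{tabular}
\end{table}

\section*{Results}

\begin{theorem}\label{thm:main}
Let $M$ satisfy Standard Consistency, Fixed Point, Connectivity and Replication Invariance. Then one of the following holds.
\begin{enumerate}
\item Every cluster of every output is a clique.
\item There is a unique $\gamma\in(0,1)$ such that, for every graph $G$, every $P\in M(G)$ is CPM($\gamma$)-optimal. Moreover, $M(G)$ contains every CPM($\gamma$)-optimal clustering with the same cluster sizes as $P$.
\end{enumerate}
Conversely, CPM($\gamma$) satisfies the four axioms for every $\gamma\in(0,1)$.
\end{theorem}

The first case is the endpoint $\gamma=1$, so in both cases all outputs are CPM-optimal at one resolution. The next five subsections prove the direct statement, with one lemma deferred to the Appendix. In all of these proofs, \emph{$M$ satisfies the four axioms and some output has a cluster that is not a clique.}

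\subsection*{Twins and weighted graphs}
We use Connectivity in two ways. Clusters are connected, and for each $b$ a sufficiently large cluster has no cut with at most $b$ edges.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every output keeps twins together, and no two of its clusters are completely joined to each other.
\item[(b)] The outputs of a disjoint union $G\sqcup H$ are the unions of an output of $G$ and an output of $H$. Also $M(K_P)=\{P\}$.
\item[(c)] Let $P\in M(G)$ and let $G'$ be a $P$-improvement of $G$. Every output of $G'$ keeps the twins of $G$ together. The image of $P$ under any automorphism of $G'$ is an output of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $P\in M(G)$ separates twins $u$ and $v$. Exchanging one copy of $u$ with one copy of $v$ is an automorphism of $G^{(2)}$. It carries $P^{(2)}$ to an output that separates the two copies of $u$, contrary to Replication Invariance. If two clusters were completely joined, we could restrict to them and add all edges inside each, obtaining an output that splits a clique.

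Part (b) follows from (a), the connectedness of clusters and Fixed Point. Part (c) follows from (a) and $P\in M(G')\subseteq M(G)$.
\end{proof}

We use graphs with positive rational node weights as abbreviations. Such a graph stands for the unweighted graph obtained by clearing denominators and replacing each node with a clique of twins of the given size. By Lemma~\ref{lem:basic}(a) and Replication Invariance, its outputs are clusterings of the weighted nodes, and they do not change when all weights are rescaled. A node of weight zero is absent.

We write $\pth{a,b,c}$ for the path with weights $a,b,c$, and similarly for other lengths. A bar marks a division into two clusters. Thus ``$\pth{a\mid b,c}$ is an output'' means that separating the first node from the other two is an output of this path.

To \emph{reduce} an output is to restrict to some of its clusters and then apply an improvement. The result is again an output. To \emph{transfer} weight from $u$ to $v$ is to turn some copies of $u$ into twins of the copies of $v$. Lemma~\ref{lem:basic}(c) gives the following rule.

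\medskip\noindent\textbf{Transfer rule.} \emph{Suppose that some transfers together form an improvement for an output. If $u$ gives part, but not all, of its weight to $v$, then $u$ and $v$ are together in every output of the new graph.}
\medskip

Indeed, a transferred copy is a twin of $u$ in the old graph and of $v$ in the new one.

\subsection*{Finding the resolution}

\begin{lemma}\label{lem:dense}
There are $\delta,\eps_0>0$ such that the following hold in every output.
\begin{enumerate}
\item[(a)] The closed neighborhood of each node of a cluster $X$ contains at least $\delta|X|$ nodes of $X$.
\item[(b)] If $X\neq Y$ are clusters, then at most $(1-\eps_0)(|X|+|Y|)$ nodes of $X$ dominate $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The graph $\pth{1,1,n}$ has a cut edge, so for large $n$ it is not returned whole. By Lemma~\ref{lem:basic}(a), some $\pth{a\mid b,c}$ with positive weights is therefore an output. Scale so that $a+b+c=1$, and put $\delta=b$.

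Suppose that the closed neighborhood of $v\in X$ has $\nu|X|$ nodes in $X$, with $\nu<\delta$. Restrict to $X$ and add all edges not incident with $v$. Then $\pth{\eta,\nu-\eta,1-\nu}$ is returned whole, where $\eta=1/|X|$. Transferring weight from the ends to the middle shows that
\begin{equation}\label{eq:small}
\pth{\eta'\mid\beta,1-\eta'-\beta}\text{ is not an output if $0<\eta'<\eta$ and $\beta\ge\delta$.}
\end{equation}
In $\pth{a,b,c}$, split the first node into $k\ge2$ pairwise non-adjacent pieces of weight $a/k<\eta b$. Take an output of the resulting star. If a piece were outside the cluster of the center, then reducing to these two clusters and rescaling would contradict \eqref{eq:small}. So all pieces are in one cluster, and restoring the edges between them is an improvement. Hence $\pth{a\mid b,c}$ is also an output of the star. Its first cluster is disconnected there, a contradiction.

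(b) Take a cluster that is not a clique, say with $n$ nodes. Adding all missing edges but one shows that $\pth{1,n-2,1}$ is returned whole. By the transfer rule, $\pth{a,b\mid c}$ is not an output if $a+b+c=n$, $0\le a<1$ and $0<c<1$. If $d$ nodes of $X$ dominate $Y$, these clusters reduce to $\pth{|X|-d,d\mid |Y|}$. So $\eps_0=1/n$ works.
\end{proof}

For integers $1\le y\le n$, let $S(y,n)$ be the star with a center of weight $y$ and $n-y$ leaves of weight $1$. In an output, each leaf is either with the center or alone.

\begin{lemma}\label{lem:star}
There are $\gamma\in(0,1)$ and a function $h(i)=o(i)$ with the following property. Suppose that the cluster of the center has size $i$ in an output of $S(y,n)$. Then $y\ge\gamma i-h(i)$. If $i<n$, then also $y<i$ and $y\le\gamma(i+1)$.
\end{lemma}
\begin{proof}
Let $y(n)$ be the least $y$ for which $S(y,n)$ is returned whole, and put $\gamma=\liminf y(n)/n$. Lemma~\ref{lem:dense} gives $\delta n-1\le y(n)\le(1-\eps_0)n+1$, so $0<\gamma<1$. Fixed Point gives $y\ge y(i)$, which proves the first assertion. If $i<n$, then $y<i$ by Lemma~\ref{lem:basic}(a).

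We claim that if $y/n>\gamma$, then no output of $S(y,n)$ has a leaf alone. Put $k=n-y$. Choose $N$ with $y(N)/N<y/n-k/N$, and put $q=\lfloor N/n\rfloor+1$. Then $kq\le N-y(N)$. Scale $S(y(N),N)$ to total weight $1$, and choose $k$ disjoint groups of $q$ leaves. From each chosen leaf keep a piece of weight $1/(nq)<1/N$, and join the pieces of each group into a clique. Transfer all other leaf weight to the center. We have only added edges to a graph that is returned whole, and the result is $S(y,n)$, rescaled. Each new leaf contains a former twin of part of the center, so the claim follows from Lemma~\ref{lem:basic}(c).

If $i<n$, restrict to the cluster of the center and one other leaf. The claim, applied to $S(y,i+1)$, gives $y\le\gamma(i+1)$.
\end{proof}

This $\gamma$ will be the resolution in Theorem~\ref{thm:main}. We also need the following strengthening of Lemma~\ref{lem:dense}(b). It is proved in the Appendix, using only the lemmas above.

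\begin{lemma}\label{lem:pull}
There is $\eps>0$ such that, if $X\ne Y$ are clusters of an output and some node of $Y$ has $d$ neighbors in $X$, then $|X|+|Y|>(1+\eps)d$.
\end{lemma}

\subsection*{A graph that forces one choice}
A \emph{selector} consists of a center $U$ of weight $u$, arms $A_1,\dots,A_r$ of weight $a$ adjacent to $U$, and tips $L_1,\dots,L_r$ of weight $s$, with $L_i$ adjacent to $A_i$. All weights are integers. Let $F$ be a graph with disjoint, possibly empty, node sets $T_1,\dots,T_r$. We \emph{attach} $F$ to the selector by joining every node of $T_i$ to all of $A_i$, for each $i$.

For a clustering $R$ of $F-T_i$, let $(i,R)$ be the clustering that consists of
\[
U\cup\bigcup_{j\ne i}A_j,\qquad A_i\cup L_i\cup T_i,\qquad L_j\ (j\ne i),\qquad\text{and the clusters of }R.
\]
We say that \emph{state $i$ occurs} if some $(i,R)$ is an output. In that case, by Fixed Point, $(i,R)$ is an output exactly when $R\in M(F-T_i)$.

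\begin{lemma}\label{lem:selector}
For every $m$ there is a selector with $r\ge3$ arms and the following property. If a graph $F$ with at most $m$ nodes is attached, and the sets $T_j$ are not all empty, then every output has the form $(i,R)$ with $T_i\neq\emptyset$.
\end{lemma}
\begin{proof}
Fix an integer $\rho>\max(3/\eps,2/\delta)$. Put $K=\lceil(\rho+1)/\delta\rceil$ and $s_0=1+(K+1)m$. Let $a$ be sufficiently large in terms of these constants, and let $u=\rho a$. We first consider arbitrary $r\le K+1$ and $1\le s\le s_0$.

Call the nodes of $F$ and of the tips \emph{light}. Their closed neighborhoods have size at most $2a<\delta u$, so no light node is in the cluster of $U$. Call an arm \emph{free} if it is not in the cluster of $U$. We claim that
\begin{equation}\label{eq:free}
\text{the cluster of a free arm $A_i$ is exactly $A_i\cup L_i\cup T_i$.}
\end{equation}
Apart from edges to $U$, at most $m^2$ edges leave this set. So it contains the cluster, by Connectivity. A node of $L_i\cup T_i$ outside the cluster would therefore lie in a cluster of light nodes, of size at most $s_0$. It would have $a$ neighbors in a cluster of size at most $a+s_0+m$, contrary to Lemma~\ref{lem:pull}. This proves \eqref{eq:free}.

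Let $k(s)$ be the least $k\ge0$ for which $\pth{ka,u\mid a,s}$ is an output. By Lemma~\ref{lem:dense}(a), the cluster of $U$ contains at most $K$ arms. So a selector with $K+1$ arms and nothing attached has a free arm, and reducing gives $k(s)\le K$. Since $u+3a\le(1+\eps)u$, Lemma~\ref{lem:pull} gives $k(s)\ge2$.

Start from $s=1$, and increase $s$ by at most $m$ as long as this can lower $k(s)$. After at most $K$ steps we reach $s\le s_0-m$ with
\begin{equation}\label{eq:plateau}
k(s')\ge k(s)\qquad\text{for }s\le s'\le s+m.
\end{equation}
Use this $s$ and $r=k(s)+1$. Consider an output, and choose $j$ with $T_j\ne\emptyset$.

Suppose that at least two arms are free, one of them $A_i$. Then the cluster of $U$ has $k<k(s)$ arms. The output reduces to $\pth{ka,u\mid a,s+|T_i|}$, contrary to \eqref{eq:plateau}.

Suppose that no arm is free. Joining all arms other than $A_j$ into a clique is an improvement. The cluster of $U$ and the cluster $L_j$ then induce $\pth{k(s)a,u,a,s}$. By Fixed Point we may replace them with $\pth{k(s)a,u\mid a,s}$. Now $A_j\cup L_j$ is a cluster, while a node of $T_j$ is in a cluster of size at most $m$. This contradicts Lemma~\ref{lem:pull}.

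So exactly one arm $A_i$ is free, and the output has the form $(i,R)$. If $T_i=\emptyset$, delete the edges between $A_j$ and $T_j$, and exchange $A_i,L_i$ with $A_j,L_j$. By Lemma~\ref{lem:basic}(c), the original graph has an output with the cluster $A_j\cup L_j$, contrary to \eqref{eq:free}.
\end{proof}

\subsection*{All edges count equally}
We first use a selector to compare edges at a single node.

\begin{lemma}\label{lem:exchange}
Let $G$ and $G'$ differ only in edges at one node $x$. Let $P\in M(G)$ and $P'\in M(G')$. If $e_{G'}(P)\ge e_G(P)$ and $e_G(P')\ge e_{G'}(P')$, then $P\in M(G')$.
\end{lemma}
\begin{proof}
Form $F$ by adding to $G$ a node $x'$ whose neighbors are the neighbors of $x$ in $G'$. Attach $F$ to a selector from Lemma~\ref{lem:selector}, with $T_1=\{x'\}$, $T_2=\{x\}$ and the other sets empty. Then $F-T_1=G$, and we identify $F-T_2$ with $G'$.

Suppose that state $1$ occurs, so that $(1,P)$ is an output. Let $C$ be the cluster of $x$ in $P$, and let $x$ have $d$ neighbors in $C$. By hypothesis $x'$ has at least $d$ neighbors in $C\setminus\{x\}$. Make $C\setminus\{x\}$ a clique. Delete all edges of $F$ between different clusters, except for $d$ edges from $x'$ to $C\setminus\{x\}$. This is an improvement. The new graph has an automorphism that exchanges $x',A_1,L_1$ with $x,A_2,L_2$, permutes $C\setminus\{x\}$ so as to exchange the two sets of $d$ neighbors, and fixes everything else. By Lemma~\ref{lem:basic}(c), $(2,P)$ is an output of the original graph. Hence $P\in M(G')$.

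If state $2$ occurs, the same argument applied to $P'$ shows that state $1$ occurs too.
\end{proof}

Next we use a selector to compare whole graphs. Informally, $H\succeq H'$ will mean that clustering $H$ costs at least as much as clustering $H'$.

\begin{lemma}\label{lem:order}
For every $N$ there is a complete and transitive relation $\succeq$ on the isomorphism classes of $N$-node graphs with the following properties, for graphs $H,H'$ on the same node set.
\begin{enumerate}
\item[(a)] If $H\subseteq H'$, then $H'\succeq H$. If also $H\succeq H'$, then $M(H')\subseteq M(H)$.
\item[(b)] If $H'$ is obtained by adding edges inside clusters of some $P\in M(H)$, then $H\succeq H'$.
\item[(c)] Let $xy$ be an edge between clusters of some $P\in M(H)$, let $xy'$ be a non-edge, and let $H'=H-xy+xy'$. Then $H\succeq H'$. If also $H'\succeq H$, then $P\in M(H')$.
\end{enumerate}
\end{lemma}
\begin{proof}
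Fix a selector for $m=3N$. Let $B(H_1,H_2)$ be obtained by attaching $H_1\sqcup H_2$, where $T_i$ is the node set of $H_i$ and the other sets are empty. Define $B(H_1,H_2,H_3)$ in the same way. Write $H_1\succeq H_2$ if state $1$ occurs in $B(H_1,H_2)$. The arms are symmetric, so state $2$ occurs exactly when $H_2\succeq H_1$. Thus $\succeq$ is complete.

Let $\{i,j,l\}=\{1,2,3\}$, and suppose that state $i$ occurs in $B(H_1,H_2,H_3)$. Deleting the edges between $A_l$ and $H_l$ is an improvement, and it gives $B(H_i,H_j)\sqcup H_l$. By Lemma~\ref{lem:basic}(b), $H_i\succeq H_j$. If also $H_j\succeq H_i$, then the improved graph has an output in which $A_j$ is free, so state $j$ occurs in $B(H_1,H_2,H_3)$. Now let $H_1\succeq H_2\succeq H_3$. If state $3$ occurs then so does state $2$, and if state $2$ occurs then so does state $1$. Hence state $1$ occurs, and $H_1\succeq H_3$.

By completeness, in each of (a)--(c) we may assume the relation opposite to the one first asserted.

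(a) Assume $H\succeq H'$, and let $R\in M(H')$. Then $(1,R)$ is an output of $B(H,H')$, and $B(H',H')$ is an improvement for it. Exchange the two sides. By Lemma~\ref{lem:basic}(c), $(2,R)$ is an output of $B(H,H')$. So $H'\succeq H$ and $R\in M(H)$.

(b) Assume $H'\succeq H$. Then $(2,P)$ is an output of $B(H,H')$, and $B(H',H')$ is an improvement for it. Exchanging the two sides shows that state $1$ occurs.

(c) Assume $H'\succeq H$. The graphs $G=B(H,H)$ and $G'=B(H,H')$ differ only at the node $x$ of the second attached graph. The clustering $R=(1,P)$ is an output of $G$, and $R'=(2,P)$ is an output of $G'$. The deleted edge runs between clusters of $R$, so $e_{G'}(R)\ge e_G(R)$. Both changed pairs lie inside a cluster of $R'$, so $e_G(R')=e_{G'}(R')$. Lemma~\ref{lem:exchange} gives $R\in M(G')$. Thus $H\succeq H'$ and $P\in M(H')$.
\end{proof}

Property (c) lets us move all edges between clusters to one place, where they can be counted. Fix a node set $V$ with $|V|\geq 2$ and an integer $J$, and let $q$ be sufficiently large in terms of $|V|$ and $J$. For a graph $G$ on $V$ and $0\le j\le J$, let $[G,j]$ consist of $G$ and two new $q$-cliques $D,D'$, joined to each other by a matching of $j$ edges. We use the relation $\succeq$ for $N=|V|+2q$.

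\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] Let $P\in M(G)$, let $Q$ be any clustering of $V$, and let $0\le j\le J-\binom{|V|}2$. Then
\[
[K_Q,\,j+\cut_G(Q)]\ \succeq\ [G,j]\ \succeq\ [K_P,\,j+\cut_G(P)].
\]
If the first relation also holds in reverse, then $Q\in M(G)$.
\item[(b)] If $E$ is the edgeless graph on $V$ and $[E,j]\succeq[E,j']$, then $j\ge j'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every graph used below, at most $J$ edges leave each of $D$ and $D'$. The nodes of $D$ on no such edge are twins, so they lie in one cluster. By Connectivity this cluster is contained in $D$, and the same holds for $D'$. Every other cluster then has at most $|V|+2J$ nodes, so Lemma~\ref{lem:pull} shows that $D$ and $D'$ are clusters. By Fixed Point, the outputs are exactly the outputs of the graph induced on $V$, together with $D$ and $D'$.

Let $H$ be a graph on $V$ and let $i<J$. Suppose that $xy$ is an edge between clusters of an output of $H$. Choose unmatched nodes $d\in D$ and $d'\in D'$. Replace $xy$ by $xd$, and then replace $xd$ by $d'd$. Two applications of Lemma~\ref{lem:order}(c) give
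\begin{equation}\label{eq:out}
[H,i]\succeq[H-xy,i+1].
\end{equation}
Suppose instead that $xy$ is any non-edge of $H$. Replace a matching edge $dd'$ by $dx$, and then replace $dx$ by $yx$. This gives
\begin{equation}\label{eq:in}
[H,i+1]\succeq[H+xy,i].
\end{equation}

(a) Lemma~\ref{lem:order}(b) gives $[G,j]\succeq[G\cup K_P,j]$. Remove the edges between clusters of $P$ one at a time. The clustering $P$ remains an output, so \eqref{eq:out} gives the second relation. Repeated use of \eqref{eq:in}, followed by Lemma~\ref{lem:order}(a), gives
\[
[K_Q,j+\cut_G(Q)]\succeq[G\cup K_Q,j]\succeq[G,j].
\]
If the reverse relation holds, then every step of this chain holds in both directions. The clustering $Q\cup\{D,D'\}$ is an output of the first graph, and each edge that is moved runs between its clusters. By the second statements of Lemma~\ref{lem:order}(c) and (a), it remains an output at every step. Hence $Q\in M(G)$.

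(b) If $j<j'$, then $[E,j]\succeq[E,j']\succeq[E,j+1]\succeq[E+xy,j]$ for distinct $x,y\in V$. By Lemma~\ref{lem:order}(a), the output of $E+xy$ is an output of $E$. Its cluster $\{x,y\}$ is disconnected in $E$, a contradiction.
\end{proof}

\subsection*{Recovering the objective function}
We now apply the shortest-path construction that Rochet \cite{rochet} used for cyclically monotone rules.

\begin{lemma}\label{lem:potential}
For every node set $V$ there is a real function $\Phi$ on its clusterings such that, for every graph $G$ on $V$, every $P\in M(G)$ maximizes $e_G(P)-\Phi(P)$. The function $\Phi$ depends only on the cluster sizes, and it vanishes on the clustering $P_0$ into singletons.
\end{lemma}
\begin{proof}
We may assume $|V|\ge2$. A \emph{chain} is a sequence $P_0,G_1,P_1,\dots,G_k,P_k$, where $G_i$ is a graph on $V$ and $P_i\in M(G_i)$. Its \emph{length} is $\sum_i\Delta_i$, where
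\[
\Delta_i=e_{G_i}(P_i)-e_{G_i}(P_{i-1})=\cut_{G_i}(P_{i-1})-\cut_{G_i}(P_i).
\]
We claim that every chain has non-negative length. Appending $E,P_0$ does not change the length, so we may assume $P_k=P_0$. Put $j_0=(k+2)\binom{|V|}2$, $J=2j_0$ and $j_i=j_{i-1}-\Delta_i$. Lemma~\ref{lem:count}(a), applied to $G_i$ with $j=j_{i-1}-\cut_{G_i}(P_{i-1})$, gives $[K_{P_{i-1}},j_{i-1}]\succeq[K_{P_i},j_i]$. Hence $[E,j_0]\succeq[E,j_k]$. Lemma~\ref{lem:count}(b) gives $j_0\ge j_k$, which proves the claim.

Let $\Phi(P)$ be the least length of a chain ending at $P$. This exists because $P\in M(K_P)$ and lengths are non-negative integers. Clearly $\Phi(P_0)=0$, and $\Phi$ is invariant under permutations of $V$. If $P\in M(G)$, we can append $G,P$ to a shortest chain ending at any $Q$. This gives $\Phi(P)\le\Phi(Q)+e_G(P)-e_G(Q)$, as required.
\end{proof}

\begin{lemma}\label{lem:quadratic}
There is a function $g(n)=o(n^2)$, independent of $V$, such that for every clustering $P$ of $V$,
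\[
\Bigl|\Phi(P)-\frac\gamma2\sum_{C\in P}|C|^2\Bigr|\le\sum_{C\in P}g(|C|).
\]
\end{lemma}
\begin{proof}
Let $C\in P$ have $n$ nodes. Let $\varphi(i)$ be the value of $\Phi$ when $C$ is replaced by one cluster of size $i$ and $n-i$ singletons. It suffices to show that $\varphi(n)-\varphi(1)=\gamma n^2/2+o(n^2)$, with an error bound depending only on $n$ and $M$. The lemma then follows by dissolving the clusters one at a time.

For $1\le y\le n$, place $S(y,n)$ on $C$. For $y=0$, place the edgeless graph on $C$. Make every other cluster of $P$ an isolated clique. For $y\geq1$, let $i_y$ be the size of the cluster of the center in some output, and put $i_0=1$. Each leaf in that cluster contributes $y$ edges, so Lemma~\ref{lem:potential} gives
\[
\varphi(i)-\varphi(i_y)\ge y(i-i_y)\qquad\text{for }\max(y,1)\le i\le n.
\]
By Lemma~\ref{lem:star}, $i_{y-1}\ge y$ for $1\le y\le n$. We can therefore use the inequality for both $y-1$ and $y$, obtaining
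\[
(y-1)(i_y-i_{y-1})\le\varphi(i_y)-\varphi(i_{y-1})\le y(i_y-i_{y-1}).
\]
Sum over $y$. Since $i_n=n$, the difference $\varphi(n)-\varphi(1)$ is within $n$ of
\[
\sum_{y=1}^n y(i_y-i_{y-1})=\sum_{y=0}^{n-1}(n-i_y).
\]
Lemma~\ref{lem:star} gives $i_y=\min(n,y/\gamma)+o(n)$, uniformly in $y$ and in the choice of output. So the last sum is $\gamma n^2/2+o(n^2)$.
\end{proof}

\begin{proof}[Proof of the direct statement of Theorem~\ref{thm:main}]
Let $G$ have node set $V$, let $P\in M(G)$, and let $Q$ be any clustering of $V$. Then $P^{(t)}\in M(G^{(t)})$. For every clustering $R$ of $V$ we have $e_{G^{(t)}}(R^{(t)})=t^2e_G(R)+|V|\binom t2$. Lemmas~\ref{lem:potential} and~\ref{lem:quadratic}, applied to $G^{(t)}$, give
\[
t^2\Bigl(e_G(P)-\frac\gamma2\sum_{C\in P}|C|^2\Bigr)\ \ge\ t^2\Bigl(e_G(Q)-\frac\gamma2\sum_{C\in Q}|C|^2\Bigr)-o(t^2).
\]
Divide by $t^2$ and let $t\to\infty$. Every clustering satisfies $\frac12\sum|C|^2=\sum\binom{|C|}2+|V|/2$, so $P$ is CPM($\gamma$)-optimal.

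Suppose that $Q$ is also optimal and has the same cluster sizes as $P$. Then $\cut_G(Q)=\cut_G(P)$ and $K_Q\cong K_P$. The two ends of the chain in Lemma~\ref{lem:count}(a) are isomorphic, so $Q\in M(G)$.

Finally, suppose that all outputs are also CPM($\gamma'$)-optimal. Take an output of $S(y,n)$, with $n$ so large that a leaf is alone, and let the cluster of the center have size $i$. Adding or removing one leaf cannot raise the score, so $\gamma'(i-1)\le y\le\gamma'i$. The same holds for $\gamma$. Letting $y\to\infty$ gives $\gamma'=\gamma$.
\end{proof}

\subsection*{Theory for CPM and other size penalties}
For a function $\phi$ with $\phi(0)=0$, let $M_\phi$ return the clusterings that maximize $e_G(P)-\sum_{C\in P}\phi(|C|)$. It has four simple properties. For CPM the first three are essentially in \cite{ww,traag}, and the fourth is familiar from cluster editing \cite{guo}.
\begin{enumerate}
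\item $M_\phi$ satisfies Standard Consistency, since a $P$-improvement never lowers the score of $P$ relative to another clustering.
\item $M_\phi$ satisfies Fixed Point, since the score is a sum over clusters.
\item A cut of a cluster into parts of sizes $a$ and $b$ has at least $\phi(a+b)-\phi(a)-\phi(b)$ edges.
\item If all second differences of $\phi$ are less than $1$, then twins stay together. To see this, let twins $u\in X$ and $v\in Y$ be separated, and consider moving $u$ to $Y$ or moving $v$ to $X$. The two changes in $e_G$ sum to $2$. The two changes in the penalty sum to the second differences at $|X|$ and $|Y|$. So one of the moves raises the score.
\end{enumerate}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Take $\phi(n)=\gamma\binom n2$. Property 3 gives cuts of size at least $\gamma(n-1)$. By property 4, every optimal clustering of $G^{(t)}$ has the form $P^{(t)}$. Its score is $t^2$ times that of $P$, plus a constant. This gives Replication Invariance.
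\end{proof}

Both qualifications in Theorem~\ref{thm:main} are needed. The method that returns the partitions into cliques with the most internal edges satisfies the four axioms: an improvement only removes competitors, and a twin can be moved from the smaller clique to the larger. The method that returns the CPM($\gamma$)-optimal clusterings with the fewest clusters also satisfies them.

\begin{theorem}\label{thm:indep}
Theorem~\ref{thm:main} fails if any one of the four axioms is omitted. Without Replication Invariance it fails even for methods that satisfy all seven axioms of \cite{ww}.
\end{theorem}
\begin{proof}
\emph{Connectivity.} Returning the connected components satisfies the other axioms. A CPM($\gamma$)-optimal cluster has edge density at least $\gamma$, and long paths do not.

\emph{Replication Invariance.} Take $M_\phi$ with $\phi(n)=\frac12n\ln n$. For $n=a+b$ we have $\phi(n)-\phi(a)-\phi(b)\ge\frac12\ln\binom na\ge\frac12\ln n$, which gives Connectivity. The second differences are at most $\ln2$, so twins stay together. Hence $M_\phi(K_P)=\{P\}$, which is Richness. Now consider two large $n$-cliques joined by an edge. In each clique, the nodes off this edge are twins, and their cluster lies inside the clique by Connectivity. The remaining node would gain $n-O(\ln n)$ by joining them. So the two cliques are returned, which is the Pair-of-Cliques axiom. The other two axioms of \cite{ww} are relaxations of Standard Consistency.

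A set of $k$ nodes of a hypercube spans at most $\frac12k\log_2k$ edges \cite{hart}. A clustering of a hypercube thus scores at most $\frac12\sum_C|C|(\log_2|C|-\ln|C|)$. This bound is largest for the whole cube, and it is attained there. So every hypercube is returned whole, although the edge densities tend to zero.

\emph{Standard Consistency.} Maximize the CPM($1/2$) score over the clusterings in which no cluster has three pairwise non-adjacent nodes. This restriction is preserved by splitting a cluster and by moving a node to the cluster of its twin, and it is unaffected by replication. So the other axioms hold as above. For large $y$ the method returns the non-clique $S(y,y+2)$ whole. It never returns $S(y,y+3)$ whole, although for each $\gamma<1$ and large $y$ that is the only CPM($\gamma$) optimum.

\emph{Fixed Point.} On graphs with $N$ nodes use $\phi(n)=\frac14\binom n2+n^3/(12N)$. Properties 1, 3 and 4 apply, and replication multiplies scores by $t^2$ up to a constant. So the other axioms hold. On $S(y,3y)$ with $y$ large, the cluster of the center has at most $5y/2$ nodes, since beyond this size a leaf adds more than $y$ to the penalty. This requires $\gamma\ge2/5$. If sufficiently many isolated nodes are added, the entire star is a cluster. This requires $\gamma\le y/(3y-1)$, so no single $\gamma$ works.
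\end{proof}

Finally, the resolution-limit-free property exactly as defined in \cite{traag} already determines the method wherever it has no ties. The proof is in the Appendix.

\begin{corollary}\label{cor:weak}
Suppose that $M$ satisfies the four axioms, except possibly part (ii) of Fixed Point. Then there is $\gamma\in(0,1]$ such that $M(G)$ contains a CPM($\gamma$)-optimal clustering for every graph $G$.
\end{corollary}

\section*{Discussion}

\subsection*{Relationship to other work}
The closest results are those of Willson and Warnow \cite{ww} and Traag et al.\ \cite{traag}. The first paper tests six particular methods against its axioms. The second considers objectives that are weighted sums over pairs of nodes. It proves that ``local'' weights make such an objective resolution-limit-free, notes that the converse fails, and argues from rings of cliques that the exceptions are artificial. Theorem~\ref{thm:main} uses more axioms, but it assumes no objective function and it determines the outputs on every graph, up to ties.

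Van Laarhoven and Marchiori \cite{vlm} and Browet et al.\ \cite{browet} prove possibility and impossibility results for quality functions on weighted graphs. Puzicha, Hofmann and Buhmann \cite{puzicha} study objectives that are assumed to have an additive form. Uniqueness theorems are known for single linkage on distance data \cite{zadeh,carlsson}. Kuroda et al.\ \cite{kuroda} recently showed that hierarchical methods can satisfy analogues of all three of Kleinberg's axioms. We know of no earlier characterization of CPM, or of correlation clustering, among all methods on unweighted graphs.

Standard Consistency is a form of Maskin monotonicity \cite{maskin}, with the pairs of nodes as voters. Lemma~\ref{lem:potential} resembles Roberts' theorem that, on unrestricted valuations, implementable rules with at least three outcomes maximize an affine function \cite{roberts}. That theorem relies on real-valued inputs and payments. Here each input is one bit, and the matching between $D$ and $D'$ plays the part of a payment.

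\subsection*{Summary of theoretical results}
Apart from methods confined to cliques, the methods CPM($\gamma$) are exactly the largest methods satisfying the four axioms. Richness and Pair-of-Cliques were not assumed. The first follows from Lemma~\ref{lem:basic}(b), and the second follows in case 2 from the analysis of CPM in \cite{ww}. The theorem can also be read as a general impossibility result. If a label-independent method ever returns a non-clique and is not an exact CPM optimizer, then it violates one of the four axioms. This applies equally to heuristics, to model-based methods, and to post-processed versions of CPM.

\subsection*{The Resolution Limit}
Willson and Warnow observed that Fixed Point is weak when taken alone, since even their toy methods satisfy it. Together with the other axioms it is very strong. The last example in Theorem~\ref{thm:indep} shows what it excludes, namely a resolution that varies with the size of the surrounding network. The resolution parameter itself is unavoidable. Every method satisfying the four axioms has one, and Lemma~\ref{lem:star} reads it off from the method's behavior on stars.

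\section*{Conclusion}
For simple unweighted graphs, restoring a scale axiom leads to a uniqueness theorem. Standard Consistency, Fixed Point, Connectivity and Replication Invariance force the Constant Potts Model.

We leave two questions open. The first is whether Connectivity can be replaced by Richness, with connected components as the only additional method. The second is whether, without Replication Invariance, every method satisfying the axioms of \cite{ww} returns only outputs of $M_\phi$ for some size penalty $\phi$. The penalty $\frac12n\ln n$ shows that this larger family has members that guarantee well-connected clusters without imposing a fixed density.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:pull}}
We keep the assumptions on $M$ stated after Theorem~\ref{thm:main}. We first treat a node that dominates a large cluster.

\begin{lemma}\label{lem:full}
For fixed $t,x>0$, the clustering $\pth{A\mid t,x}$ is not an output when the rational number $A$ is sufficiently large. Consequently, a node in a cluster of bounded size cannot dominate a sufficiently large cluster.
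\end{lemma}
\begin{proof}
For each integer $y\geq1$, take an output of a star $S(y,n)$ with a leaf alone. One exists for large $n$ by Lemma~\ref{lem:dense}(a). Let the cluster of the center have size $i_y$. By Lemma~\ref{lem:star}, $i_y>y$ and $i_y/y\to1/\gamma$. The output reduces to $\pth{i_y-y,y\mid1}$.

Put $\tau=A+t+x$, and take the largest $y$ for which $c=\tau/(i_y+1)$ exceeds $x$. As $A\to\infty$ we have $y\to\infty$ and $c\to x$, because $i_{y+1}/i_y\to1$. So for large $A$ we have $x<c<x+t$ and $yc>t$. The output $\pth{(i_y-y)c,yc\mid c}$ has total weight $\tau$. Transfer weight from its second node to its first. By the transfer rule, every output of $\pth{A,x+t-c,c}$ keeps the first two nodes together.

If $\pth{A\mid t,x}$ were an output, then transferring weight from its second node to its third would give the output $\pth{A\mid x+t-c,c}$, a contradiction. For the consequence, reduce to $\pth{A\mid1,x}$, and use Lemma~\ref{lem:basic}(a) if $x=0$.
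\end{proof}

\begin{lemma}\label{lem:witness}
In some output, some node dominates another cluster but does not dominate its own.
\end{lemma}
\begin{proof}
Assume the contrary:
\begin{equation}\tag{N}
\text{a node that dominates another cluster also dominates its own.}
\end{equation}
All weights in this proof are integers, and we use the same letter for a node and its weight.

\medskip\noindent\emph{Step 1. Fix $t,x\ge1$. If $\sigma$ is sufficiently large, and $A$ is sufficiently large in terms of $\sigma$, then $\pth{\sigma,A,2\mid t,x}$ is an output.}

For $i\in\mathbb Z/3$, take nodes $A_i,\sigma_i,s_i,t_i,x_i$ of weights $A,\sigma,2,t,x$, with edges
\[
A_i\sigma_i,\quad A_is_i,\quad A_it_i,\quad\sigma_it_i,\quad t_ix_i,\quad t_is_{i+1}.
\]
In an output, let $X_i$ be the cluster of $A_i$. By Connectivity, $X_i\subseteq\{A_i,\sigma_i,s_i,t_i\}$. If $\sigma_i\notin X_i$, then Connectivity puts the cluster of $\sigma_i$ inside $\{\sigma_i,t_i\}$. It is then dominated by $A_i$, contrary to Lemma~\ref{lem:dense}(b). So $\sigma_i\in X_i$.

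Suppose that $t_i\in X_i$. Then $\{x_i\}$ is a cluster dominated by $t_i$, so (N) gives $s_i\notin X_i$. Also $s_{i+1}\in X_{i+1}$, since otherwise $\{s_{i+1}\}$ would be a cluster, contrary to Lemma~\ref{lem:dense}(b). The first of these implications, applied to $i+1$, now gives $t_{i+1}\notin X_{i+1}$.

As there are three indices, some $i$ has both $t_i\notin X_i$ and $t_{i+1}\notin X_{i+1}$. The cluster of $t_{i+1}$ has bounded size, so by Lemma~\ref{lem:full} this node does not dominate $X_{i+1}$. Hence $X_{i+1}=\{\sigma_{i+1},A_{i+1},s_{i+1}\}$. The cluster of $t_i$ is then $\{t_i,x_i\}$, by Lemma~\ref{lem:basic}(a). Restricting to these two clusters proves Step 1.

\medskip\noindent\emph{Step 2. Fix $m$. Let $X,Y$ be clusters of an output, with $|Y|\le m$ and $|X|$ sufficiently large. If $z\in Y$ has at most $m$ non-neighbors in $X$, then $z$ dominates $Y$.}

Otherwise the output reduces to $\pth{\sigma',A'\mid1,t,x}$, with $0\le\sigma'\le m$ and $1\le t,x\le m$. Step 1 gives an output $\pth{\sigma,A,2\mid t,x}$ with the same total weight and $\sigma>m$. Transferring weight from its first and third nodes to its second gives $\pth{\sigma',A',1,t,x}$. By the transfer rule, the second and third nodes are together in every output, a contradiction.

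\medskip\noindent\emph{Step 3. There is a graph with no possible output.}

Take nodes $s,x,z,b$ of weight $1$, and nodes $B,t,\sigma,A$ whose weights are chosen in this order, each sufficiently large in terms of the earlier ones. The edges are
\[
A\sigma,\quad At,\quad As,\quad\sigma t,\quad tx,\quad tz,\quad zB,\quad Bb,\quad Bs,\quad bs.
\]
In an output, let $X$ be the cluster of $A$. By Lemma~\ref{lem:dense}(a), $X\subseteq\{A,\sigma,t,s\}$. If $\sigma\notin X$, the same lemma puts the cluster of $\sigma$ inside $\{\sigma,t\}$, contrary to Lemma~\ref{lem:dense}(b). So $\sigma\in X$.

Suppose that $t\in X$. Then $\{x\}$ is a cluster, and (N) gives $s\notin X$. By Lemma~\ref{lem:dense}(b), the remaining nodes $B,b,s,z$ form one cluster. The node $s$ is not adjacent to $z$, and it has only $\sigma+t$ non-neighbors in $X$. This contradicts Step 2.

Suppose that $t\notin X$. Then $s\in X$, by Lemma~\ref{lem:full}. By Lemma~\ref{lem:dense}(a), the cluster of $t$ lies inside $\{t,x,z\}$. So the cluster $Z$ of $B$ lies inside $\{B,b,z\}$, and it contains $b$ by Lemma~\ref{lem:dense}(b). If $z\in Z$, then $z$ does not dominate $Z$ and has at most one non-neighbor in the cluster of $t$, contrary to Step 2. So $Z=\{B,b\}$. Now $s$ dominates $Z$, but it is not adjacent to $\sigma\in X$. This contradicts (N).
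\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pull}]
Call an output $\pth{\sigma,A,t\mid x}$ with positive weights a \emph{witness}, and write $\beta=\sigma+A+t$. The output in Lemma~\ref{lem:witness} reduces to a witness.

Given a witness and a small rational $\eta>0$, transfer weight to the second node to obtain the path
\[
\pth{\sigma/2,\ \beta-\sigma/2-2\eta,\ 2\eta,\ x}.
\]
Every output of this path keeps its first three nodes together. Attach a new leaf of weight $\eta$ to the third node, and take an output of the resulting graph.

For small $\eta$ the new leaf is alone. Indeed, its cluster has weight at most $3\eta/\delta$ by Lemma~\ref{lem:dense}(a), so the only other node it could contain is the third. In that case the fourth node would be a cluster, and $\pth{x\mid2\eta,\eta}$ would be an output, contrary to Lemma~\ref{lem:full}.

Removing the new leaf therefore leaves an output of the path, so the first three nodes are together. If the fourth node is not with them, restriction gives the witness
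\begin{equation}\label{eq:witness}
\pth{\sigma/2,\ \beta-\sigma/2-2\eta,\ 2\eta\mid\eta}.
\end{equation}
If it is with them, add edges to make it a twin of the second node. This gives \eqref{eq:witness} with $x$ added to the second weight. In either case, for small $\eta$, the new witness has $t+x<\delta\beta$ in terms of its own weights.

Now repeat the construction, starting from a witness with $t+x<\delta\beta$. Lemma~\ref{lem:dense}(a) keeps the fourth node out of the cluster of the first three. So there is $\eta_0>0$ such that \eqref{eq:witness} is an output for every rational $\eta\in(0,\eta_0]$.

Choose $\eps>0$ with $\eps\beta<\min(\sigma/2,\eta_0)$. Suppose that $X$, $Y$ and $d$ violate the lemma. They reduce to the output $\pth{|X|-d,d\mid1,|Y|-1}$. Deleting the edges from half of the third node to the second gives the output
\[
\pth{|X|-d,\ d\mid\tfrac12,\ |Y|-\tfrac12}.
\]
Rescale it to $\pth{\sigma',A'\mid t',x'}$ with $\sigma'+A'+t'=\beta$. Since $|X|+|Y|-d\le\eps d$, we have $\sigma'\le\eps\beta$ and $0<t'\le x'\le\eps\beta$. This path is thus obtained from \eqref{eq:witness}, with $\eta=x'$, by transferring weight from the first and third nodes to the second. By the transfer rule its second and third nodes are together in every output, a contradiction.
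\end{proof}

\subsection*{Proof of Corollary~\ref{cor:weak}}
\begin{proof}
Let $t\ge1$, and let $K$ be a possibly empty disjoint union of cliques. Let $M_{t,K}(G)$ be the set of clusterings $P$ for which $P^{(t)}$, together with the components of $K$, is an output of $G^{(t)}\sqcup K$. This set is nonempty, because clusters are connected and twins stay together. (The proof of the latter did not use Fixed Point.) Part (i) of Fixed Point and Replication Invariance give
\begin{equation}\label{eq:directed}
M_{tt',\,K^{(t')}\sqcup K'}(G)\subseteq M_{t,K}(G)
\end{equation}
for all $t'$ and $K'$. So the intersection of any two of these finite sets contains a third. Hence the intersection $M^*(G)$ of all of them is a nonempty subset of $M(G)$.

The method $M^*$ inherits Connectivity, Standard Consistency and part (i) of Fixed Point from $M$. It satisfies Replication Invariance because, by \eqref{eq:directed}, the intersection is unchanged if $t$ is restricted to the multiples of a fixed integer.

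For part (ii), let $P\in M^*(G)$, let $D\subseteq P$ induce $H$, and let $D'\in M^*(H)$. For all $t$ and $K$, the graph $H^{(t)}\sqcup K_{P\setminus D}^{(t)}\sqcup K$ is an improvement of $G^{(t)}\sqcup K$ for the output given by $P$. Since $D'\in M^*(H)$, the clustering given by $(P\setminus D)\cup D'$ is an output of the improved graph, and hence of $G^{(t)}\sqcup K$. So $(P\setminus D)\cup D'\in M^*(G)$. Theorem~\ref{thm:main} now applies to $M^*$, with $\gamma=1$ in case 1.
\end{proof}

\end{document}
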